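# Mann-type splitting for general mixed equilibrium problems without a constraint qualification: a sharp logarithmic threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equilibrium problem for the sum of two monotone bifunctions $\Theta,h$ and a Lipschitz, strongly monotone operator in a Hilbert space, under the usual convexity and semicontinuity hypotheses. We apply three-operator splitting with constant parameters, which uses the two resolvents separately and includes Dykstra's algorithm. No constraint qualification is imposed, so the iterated map may have no fixed point.

Let $\omega$ be a concave modulus of continuity. For bifunctions with a common domain in an infinite-dimensional space, we prove that the iterates converge on every problem in which $h$ has modulus $\omega$ in its second variable if and only if $\omega(r)\log^2(1/r)\to0$ as $r\downarrow0$. The convergence is then strong; otherwise there is a divergent example on a compact set. No modulus is needed if both bifunctions are angle-bounded, if the iterates are averaged, or if a Halpern anchor is added.

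**MSC:** 47H05; 47J25; 49J40

**Keywords:** general mixed equilibrium problem; variational inequality; Dykstra's algorithm; constraint qualification; strong convergence

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C_1,C_2$ are closed convex subsets of $H$ whose intersection $C$ is nonempty. The operator $F:C_1\to H$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone with $\kappa,\eta>0$, that is,
$$\|Fx-Fy\|\le\kappa\|x-y\|,\qquad \langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2 .$$
Given monotone bifunctions $\Theta:C_1\times C_1\to\mathbb R$ and $h:C_2\times C_2\to\mathbb R$, we seek $x^*\in C$ such that
$$\Theta(x^*,y)+h(x^*,y)+\langle Fx^*,y-x^*\rangle\ge0,\qquad\forall y\in C. \tag{1.1}$$

Two cases of (1.1) underlie the Mann-type hybrid steepest-descent method of Latif et al. [1]. If $C_1=C_2$ and $Fx=(x-u)/r$, then $x^*$ is the value at $u$ of the resolvent of the general mixed equilibrium problem for $\Theta$ and $h$. Their algorithm evaluates this resolvent at every step. If $\Theta=h=0$, then (1.1) is a variational inequality over an intersection of convex sets. Hybrid steepest descent [2] solves such problems by letting the weight of $F$ tend to zero.

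The resolvents $T^\Theta_\mu$ and $T^h_\mu$ may be simple when that of $\Theta+h$ is not. The three-operator splitting of Davis and Yin [3] uses them separately in a Mann iteration with constant parameters:
$$x_n=T^\Theta_\mu z_n,\qquad y_n=T^h_\mu(2x_n-z_n-\mu Fx_n),\qquad z_{n+1}=z_n+\lambda(y_n-x_n). \tag{1.2}$$
For $Fx=x-u$, this includes the Dykstra-like algorithm of Bauschke and Combettes [4] (take $\mu=\lambda=1$, $z_0=u$) and the modified reflection method of Aragón Artacho and Campoy [5].

The standard analysis of (1.2) needs a fixed point of $z_n\mapsto z_{n+1}$. This amounts to the existence of multipliers $a,b\in H$ with
$$\langle a,\cdot-x^*\rangle\le\Theta(x^*,\cdot),\qquad \langle b,\cdot-x^*\rangle\le h(x^*,\cdot),\qquad a+b+Fx^*=0; \tag{1.3}$$
see [3–6]. For Douglas–Rachford splitting of two bifunctions on one set, Briceño-Arias [7] obtains multipliers by assuming that $\operatorname{span}(C-C)$ is closed, and notes that this can fail in infinite dimensions. The hypotheses of [1] do not imply (1.3).

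Other approaches use vanishing parameters, as in the splitting methods of [8, 9] and the theory of variational sums [10]. The constant-parameter results without multipliers that we know concern minimization. Dykstra's algorithm needs no qualification for convex sets [11] or convex functions [4], and the proofs rest on a dual objective. Ryu, Liu and Yin [12] obtain convergence of function values in the mean for Douglas–Rachford splitting under strong duality. Problem (1.1) has no such objective in general.

In this paper we analyze (1.2) without assuming (1.3). Let $0<\lambda<2$ and $0<\mu<2(2-\lambda)\eta/\kappa^2$, and let each bifunction satisfy either of the two sets of hypotheses in [1] (Definition 2.1 below). We prove the following.

- Suppose $C_1=C_2$ and $h(x,\cdot)$ has a concave modulus of continuity $\omega$. If $\omega(r)\log^2(1/r)\to0$, then $x_n\to x^*$. In infinite dimensions, every other concave modulus admits a divergent example (Theorem 3.1).
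- If both bifunctions are angle-bounded, then $x_n\to x^*$ with no modulus. This covers mixed variational inequalities with Lipschitz monotone operators (Theorem 3.2).
- The means of $x_n$ always converge strongly to $x^*$. So does $x_n$ itself once a Halpern anchor is added (Theorem 3.3).

In particular, the Boyle–Dykstra theorem extends to Lipschitz, strongly monotone variational inequalities, but not to general monotone equilibrium problems. Strong monotonicity of $F$ is used throughout.

The proofs borrow three classical devices from analysis: dyadic chaining, Widman's hole-filling argument, and the logarithmic cutoff which shows that functions in $H^{1/2}(\mathbb R)$ need not be bounded. The telescoping argument for the means is in the spirit of [12].

## 2 Preliminaries

We write $\to$ for strong convergence and $B(p,R)$ for the closed ball with center $p$ and radius $R$. In this section $K\subset H$ is nonempty, closed and convex.

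**Definition 2.1** A bifunction $G:K\times K\to\mathbb R$ is *admissible* if $G(x,x)=0$, $G(x,y)+G(y,x)\le0$, each $G(x,\cdot)$ is convex, and one of the following holds:

- *type $\theta$:* each $G(x,\cdot)$ is lower semicontinuous, and $\limsup_{t\downarrow0}G(x+t(z-x),y)\le G(x,y)$ for all $x,y,z\in K$;
- *type $h$:* each $G(\cdot,y)$ is weakly upper semicontinuous.

These are conditions ($\theta$1)–($\theta$3) and (h1)–(h3) of [1]. The coercivity condition (H) of [1] will not be needed.

If $G$ is admissible and $p\in K$, there is a weakly upper semicontinuous $G_p:K\to\mathbb R$ with
$$G(x,p)\le G_p(x)\le-G(p,x). \tag{2.1}$$
Indeed, take $G_p=-G(p,\cdot)$ for type $\theta$ and $G_p=G(\cdot,p)$ for type $h$. In particular, $G(\cdot,p)$ is bounded above on bounded sets.

**Lemma 2.1** (Blum and Oettli [13, Theorem 1], in the weak topology) *If $K$ is bounded, $G_1$ is of type $\theta$ and $G_2$ is of type $h$, then some $x\in K$ satisfies $G_1(x,y)+G_2(x,y)\ge0$ for all $y\in K$.*

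**Lemma 2.2** *Let $G$ vanish on the diagonal, be monotone, and be convex in its second variable. Let $p,x\in K$, and suppose $\langle a,v-x\rangle\le G(x,v)$ for all $v\in[p,x]$. For $s\ge1$ put $x_s=p+(x-p)/s$. Then*
$$\langle a,p-x\rangle\le sG(x_s,p).$$

*Proof* For $s=1$ take $v=p$. For $s>1$, convexity gives $0\le G(x_s,x)+(s-1)G(x_s,p)$. Hence
$$(1-1/s)\langle a,p-x\rangle\le G(x,x_s)\le-G(x_s,x)\le(s-1)G(x_s,p).\qquad\square$$

**Lemma 2.3** *If $\Theta$ and $h$ are admissible, then (1.1) has exactly one solution.*

*Proof* Fix $p\in C$. The bifunction $\langle Fx,y-x\rangle$ is of type $\theta$, and each type is closed under addition. So Lemma 2.1 gives a solution $x_R$ of the problem restricted to $C\cap B(p,R)$. Apply Lemma 2.2 with $G=\Theta+h$, $a=-Fx_R$ and $s=1+\|x_R-p\|$. It gives
$$\langle Fx_R,x_R-p\rangle\le M(1+\|x_R-p\|)$$
with $M$ independent of $R$. By strong monotonicity, $\|x_R-p\|<R$ for large $R$. Convexity in $y$ then shows that $x_R$ solves (1.1). Uniqueness follows by adding the inequalities for two solutions. $\square$

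In particular, for admissible $G$, $\mu>0$ and $z\in H$, there is a unique $x=T^G_\mu z\in K$ such that $a=z-x$ satisfies
$$\langle a,v-x\rangle\le\mu G(x,v),\qquad\forall v\in K. \tag{2.2}$$
Any two pairs $(x,a)$, $(x',a')$ satisfying (2.2) obey
$$\langle a-a',x-x'\rangle\ge-\mu\big(G(x,x')+G(x',x)\big)\ge0. \tag{2.3}$$

**Definition 2.2** Put $\Gamma_G(x,y)=\|x-y\|^2-G(x,y)-G(y,x)$. A monotone bifunction $G$ is *angle-bounded* if, for some $L\ge0$ and all $x,y,z\in K$,
$$G(x,y)+G(y,z)+G(z,x)\le L\big(\Gamma_G(x,y)+\Gamma_G(y,z)+\Gamma_G(z,x)\big).$$

This adapts a notion of Brézis and Browder [14] for operators. It holds for
$$G(x,y)=\varphi(y)-\varphi(x)+\langle Ax,y-x\rangle$$
whenever $A$ is monotone and Lipschitz, with no regularity required of $\varphi$. Indeed, the cyclic sum equals $\langle Ax-Az,y-x\rangle+\langle Ay-Az,z-y\rangle$. It also holds for every monotone $G$ satisfying Mastroeni's Lipschitz-type condition [15],
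$$G(z,x)-G(z,y)-G(y,x)\le c_1\|z-y\|^2+c_2\|y-x\|^2,$$
because the left side dominates the cyclic sum.

**Definition 2.3** A *modulus* is a concave nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=\omega(0+)=0$. A bifunction $G$ *has modulus $\omega$* if $|G(x,y)-G(x,y')|\le\omega(\|y-y'\|)$ for all $x,y,y'\in K$.

The next inequality comes from the analysis of Halpern's iteration [16, 17]. We include the proof to show that no fixed point is required.

**Lemma 2.4** *Let $U:H\to H$ be nonexpansive, $z_{n+1}=\frac1{n+2}z_0+\frac{n+1}{n+2}Uz_n$ and $g_n=z_n-Uz_n$. Then*
$$P_n:=n\|g_n\|^2+2\langle g_n,z_n-z_0\rangle\le0.$$

*Proof* We have
$$z_{n+1}-z_n=-g_n-\frac{z_{n+1}-z_0}{n+1}=-\frac{(n+1)g_n+z_n-z_0}{n+2}.$$
Nonexpansivity gives $\|g_{n+1}-g_n\|^2\le2\langle g_{n+1}-g_n,z_{n+1}-z_n\rangle$. Pair the first expression with $g_{n+1}$ and the second with $g_n$. The result is $P_{n+1}/(n+1)\le P_n/(n+2)$, and $P_0=0$. $\square$

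**Lemma 2.5** *There is an absolute constant $M_0\ge2$ with the following property. For $J,R>0$ let $\psi(u)=\min\{1,J^{-1}\log^+(R/|u|)\}$, with $\psi(0)=1$. Then*
$$-\int_k^\infty\psi(u+t)\psi'(u)\,du\ge-\frac{M_0}{J^2},\qquad\forall k,t\in\mathbb R .$$

*Proof* The left side equals
$$\tfrac12\psi(k)^2+\int_k^\infty\big(\psi(u)-\psi(u+t)\big)\psi'(u)\,du. \tag{2.4}$$
We may assume $t\ne0$. Note that $|\psi'(u)|\le1/(J|u|)$ and $|\psi(u)-\psi(v)|\le J^{-1}\big|\log|u/v|\big|$. Put $V=[-|t|/2,|t|/2]$.

The part of the integral outside $V$ is bounded in absolute value by
$$J^{-2}\int_{|v|\ge1/2}\big|\log|1+1/v|\big|\,\frac{dv}{|v|},$$
and this integral is finite.

On $V$ we have $|\psi(u+t)-\psi(t)|\le2|u|/(J|t|)$. Replacing $\psi(u+t)$ by $\psi(t)$ there changes (2.4) by at most $2/J^2$. If $V\cap[k,\infty)$ is empty, we are done. Otherwise it equals $[k',|t|/2]$ with $k'=\max\{k,-|t|/2\}$, and
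$$\int_{k'}^{|t|/2}\big(\psi(u)-\psi(t)\big)\psi'(u)\,du\ge-\tfrac12\big(\psi(k')-\psi(t)\big)^2 .$$
If $k'=-|t|/2$, the right side is at least $-1/J^2$. If not, then $k'=k\in V$ and $0\le\psi(t)\le\psi(k)$. The right side is then at least $-\frac12\psi(k)^2$, which the first term of (2.4) cancels. $\square$

## 3 Main results

Starting from $z_0\in H$, consider
$$\begin{cases}x_n=T^\Theta_\mu z_n,\\ y_n=T^h_\mu(2x_n-z_n-\mu Fx_n),\\ z_{n+1}=\alpha_nz_0+(1-\alpha_n)\big(z_n+\lambda(y_n-x_n)\big),\end{cases} \tag{3.1}$$
under the following standing assumptions:

- $\Theta$ and $h$ are admissible on $C_1$ and $C_2$, and $C=C_1\cap C_2\ne\emptyset$;
- $F$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone;
- $0<\lambda<2$ and $0<\mu<2(2-\lambda)\eta/\kappa^2$;
- either $\alpha_n\equiv0$ (the *Mann scheme* (1.2)) or $\alpha_n=1/(n+2)$ (the *anchored scheme*).

For $\lambda=1$, the bound on $\mu$ is the one in [1]. The letter $M$ denotes constants that may depend on the data, the parameters and $z_0$, but not on the indices.

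Call $(x,y,a,b)\in C_1\times C_2\times H\times H$ a *state* if $a+b+\mu Fx=x-y$. For a state put $d=x-y$ and $z=x+a$. Each $z\in H$ generates the state
$$x=T^\Theta_\mu z,\quad a=z-x,\quad y=T^h_\mu(2x-z-\mu Fx),\quad b=2x-z-\mu Fx-y.$$
Here $(x,a)$ and $(y,b)$ satisfy (2.2) for $\Theta$ and $h$, respectively. We set $Uz=z-\lambda d$, and a subscript $n$ refers to the state generated by $z_n$.

The theorems will be assembled from six propositions.

**Proposition 3.1** *There is $c>0$ such that, if $\Delta$ denotes the difference between any two states, then*
$$\|\Delta z\|^2-\|\Delta z-\lambda\Delta d\|^2\ge2\lambda\big(\langle\Delta a,\Delta x\rangle+\langle\Delta b,\Delta y\rangle\big)+c\big(\|\Delta x\|^2+\|\Delta d\|^2\big). \tag{3.2}$$
*In particular, $U$ is nonexpansive.*

*Proof* Let $\Delta'$ be the difference between another two states, and write $\Delta F$ for the difference of the values $Fx$. Since $-\Delta a=\Delta b+\mu\Delta F-\Delta d$,
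$$\langle\Delta z,\Delta'd\rangle=\langle\Delta a,\Delta'x\rangle+\langle\Delta b,\Delta'y\rangle+\langle\mu\Delta F-\Delta d,\Delta'y\rangle+\langle\Delta x,\Delta'd\rangle. \tag{3.3}$$
Take $\Delta'=\Delta$. The left side of (3.2), minus the first term on its right, equals
$$\lambda\big[(2-\lambda)\|\Delta d\|^2+2\mu\langle\Delta F,\Delta x-\Delta d\rangle\big].$$
The bracket is at least
$$(2-\lambda)\|\Delta d\|^2+2\mu\eta\|\Delta x\|^2-2\mu\kappa\|\Delta x\|\|\Delta d\|.$$
This form is positive definite because $\mu\kappa^2<2(2-\lambda)\eta$. The last assertion follows from (2.3). $\square$

As a substitute for the multipliers in (1.3), we use the nondecreasing function
$$\rho(r)=\sup\big\{\Theta(x,x^*)+h(y,x^*)+\langle Fx^*,x^*-y\rangle\big\},$$
where the supremum runs over $x\in C_1\cap B(x^*,1)$ and $y\in C_2\cap B(x^*,1)$ with $\|x-y\|\le r$.

**Proposition 3.2** *The function $\rho$ is nonnegative and bounded, and $\rho(r)\to0$ as $r\downarrow0$. There is $M$ such that, for every $z\in H$ and the state it generates,*
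$$\|Uz-x^*\|^2\le\|z-x^*\|^2-\tfrac c2\|x-x^*\|^2+M\rho(\|d\|). \tag{3.4}$$

*Proof* The choice $x=y=x^*$ gives $\rho\ge0$, and (2.1) gives boundedness. Consider pairs as in the definition of $\rho$ with $\|x-y\|\to0$. Along a subsequence, both entries converge weakly to one point $v\in C$. By (2.1), the upper limit of the expression in braces along this subsequence is at most
$$-\Theta(x^*,v)-h(x^*,v)-\langle Fx^*,v-x^*\rangle\le0.$$
Thus $\rho(0+)=0$.

Now compare the state generated by $z$ with the state $(x^*,x^*,0,-\mu Fx^*)$. By (3.2),
$$\|Uz-x^*\|^2\le\|z-x^*\|^2-c\big(\|x-x^*\|^2+\|d\|^2\big)+2\lambda Q,$$
where $Q=\langle a,x^*-x\rangle+\langle b+\mu Fx^*,x^*-y\rangle$. Apply Lemma 2.2 to $\mu\Theta$ and $\mu h$ with $p=x^*$ and $s=1+\|x-x^*\|+\|d\|$. The points $x_s,y_s$ lie in $B(x^*,1)$ and $\|x_s-y_s\|\le\|d\|$. Hence $Q\le\mu s\rho(\|d\|)$. Young's inequality and the boundedness of $\rho$ give (3.4). $\square$

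**Remark 3.1** If (1.3) holds, then $\rho(r)\le\|a\|r$. If $C_1=C_2$ and one of $\Theta,h$ has modulus $\omega$, then monotonicity and (1.1) give
$$\rho(r)\le\omega(r)+\|Fx^*\|r. \tag{3.5}$$
A Hölder modulus does not imply (1.3). For example, take $C=\{x\in\ell^2:|x_j|\le2^{-j},\ j\ge1\}$, $\Theta(x,y)=\sum_j(y_j-x_j)$, $h=-\Theta$ and $F=I$. Both bifunctions have modulus $4\sqrt r$ and $x^*=0$, but (1.3) would force $a=(1,1,\dots)$.

In the next three propositions $\alpha_n\equiv0$, and we write $Z_n(\ell)=\|z_{n+\ell}-z_n\|^2$ for $\ell\ge1$.

**Proposition 3.3** *For the Mann scheme the following hold.*

(i) *$Z_n(\ell)$ and $\|d_n\|$ are nonincreasing in $n$, and*
$$c\sum_{k\ge n}\big(\|x_{k+\ell}-x_k\|^2+\|d_{k+\ell}-d_k\|^2\big)\le Z_n(\ell)\le\min\big\{\lambda^2\ell^2\|d_n\|^2,\ Z_0(\ell)\big\}.$$

(ii) *$\|d_n\|\le Mn^{-1/6}$ for $n\ge1$.*

(iii) *With $\varepsilon(s)=M\big(s^{-1/2}+\rho(Ms^{-1/12})\big)$, which decreases to $0$ as $s\to\infty$,*
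$$Z_0(\ell)+\sum_{k<\ell}\|x_k-x^*\|^2\le\ell\,\varepsilon(\ell).$$

*Proof* For (i), apply (3.2) and (2.3) to $z_k,z_{k+\ell}$ and sum over $k$. Also use $z_{k+1}-z_k=-\lambda d_k$.

Summing (3.4) gives
$$\|z_\ell-x^*\|^2+\frac c2\sum_{k<\ell}\|x_k-x^*\|^2\le\|z_0-x^*\|^2+M\sum_{k<\ell}\rho(\|d_k\|). \tag{3.6}$$
Since $\rho$ is bounded, $Z_0(\ell)\le M\ell$.

Let $\ell=\lfloor n^{1/3}\rfloor$, and split $[0,\ell^3)$ into $\ell^2$ blocks of length $\ell$. By (i) with lag $1$, some block $[m,m+\ell)$ satisfies
$$\sum_{k=m}^{m+\ell-1}\|d_{k+1}-d_k\|^2\le M\ell^{-2}.$$
On this block $\|d_k-d_m\|\le M\ell^{-1/2}$ by the Cauchy–Schwarz inequality. Therefore
$$\lambda\ell\|d_m\|\le\|z_m-z_{m+\ell}\|+M\sqrt\ell\le M\sqrt\ell .$$
As $\|d_n\|\le\|d_m\|$, this proves (ii).

For (iii), split the last sum in (3.6) at $k=\sqrt\ell$. Use the boundedness of $\rho$ on the first part and (ii) on the second. $\square$

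**Proposition 3.4** *For the Mann scheme and all $n\ge2$,*
$$\|x_n-x^*\|^2\le M\log^2n\,\big(n^{-1/12}+\rho(Mn^{-1/72})\big). \tag{3.7}$$
*In particular, $x_n\to x^*$ if $\rho(r)\log^2(1/r)\to0$ as $r\downarrow0$.*

*Proof* Let $X_\ell$ be the mean of $x_n,\dots,x_{n+\ell-1}$, so that $X_1=x_n$. Then
$$X_\ell-X_{2\ell}=\frac1{2\ell}\sum_{k=n}^{n+\ell-1}(x_k-x_{k+\ell}).$$
By Proposition 3.3,
$$\|X_\ell-X_{2\ell}\|^2\le\frac{Z_n(\ell)}{4c\ell}\le M\min\{\ell n^{-1/3},\varepsilon(\ell)\}.$$
Let $\ell_*$ be the least power of $2$ with $\ell_*\ge n$, and sum $\|X_\ell-X_{2\ell}\|$ over the powers of $2$ below $\ell_*$. The terms with $\ell\le n^{1/6}$ contribute at most $Mn^{-1/12}$. There are $O(\log n)$ other terms, each at most $M\varepsilon(n^{1/6})^{1/2}$. Finally,
$$\|X_{\ell_*}-x^*\|^2\le\frac1{\ell_*}\sum_{k<n+\ell_*}\|x_k-x^*\|^2\le2\varepsilon(n).$$
The triangle inequality now gives (3.7). $\square$

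**Proposition 3.5** *If $\Theta$ and $h$ are angle-bounded, then the Mann scheme satisfies $n\|d_n\|^2\to0$.*

*Proof* Put $q(i,j)=\|z_i-z_j\|^2-\|z_{i+1}-z_{j+1}\|^2\ge0$. We first show that
$$\langle z_i-z_j,d_j-d_k\rangle\le M\big(q(i,j)+q(j,k)+q(i,k)\big). \tag{3.8}$$

Let $\Delta$ be the difference between states $i$ and $j$. By (3.2) and (2.3), each of
$$\langle\Delta a,\Delta x\rangle,\quad\langle\Delta b,\Delta y\rangle,\quad\|\Delta x\|^2,\quad\|\Delta y\|^2,\quad\|\Delta d\|^2,\quad\Gamma_\Theta(x_i,x_j),\quad\Gamma_h(y_i,y_j)$$
is at most $Mq(i,j)$. Expand the left side of (3.8) by (3.3). These bounds control its last two terms. The first term is
$$\begin{aligned}\langle a_i-a_j,x_j-x_k\rangle={}&\langle a_i-a_k,x_i-x_k\rangle\\&+\big[\langle a_i,x_j-x_i\rangle+\langle a_j,x_k-x_j\rangle+\langle a_k,x_i-x_k\rangle\big].\end{aligned}$$
By (2.2), the bracket is at most $\mu\big(\Theta(x_i,x_j)+\Theta(x_j,x_k)+\Theta(x_k,x_i)\big)$, which angle-boundedness controls. The second term is treated in the same way using $h$. This proves (3.8).

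Set $\Lambda(i,j)=\langle z_i-z_j,d_j\rangle$. The left side of (3.8) equals $\Lambda(i,j)+\Lambda(j,k)-\Lambda(i,k)$. Let $n$ be a power of $2$ and $n\le m<2n$. For the rest of this proof, $\ell$ runs over powers of $2$.

Bisect $[m,m+n]$ repeatedly and apply (3.8) at each bisection. Each subinterval occurs at most twice, so
$$\sum_{k=m}^{m+n-1}\Lambda(k,k+1)\le\Lambda(m,m+n)+M\sum_{\ell\le n}\ \sum_{i=0}^{n/\ell-1}q\big(m+i\ell,m+(i+1)\ell\big). \tag{3.9}$$
On the left,
$$\Lambda(k,k+1)=\tfrac\lambda2\big(\|d_k\|^2+\|d_{k+1}\|^2-\|d_k-d_{k+1}\|^2\big)\ge\lambda\|d_{4n}\|^2-Mq(k,k+1).$$
On the right, $\Lambda(m,m+n)\le Z_0(n)^{1/2}\|d_n\|$.

Average (3.9) over the $n$ values of $m$. For fixed $\ell$, each index $m+i\ell$ lies in $[n,4n)$ and occurs at most $n/\ell$ times. Moreover, $\sum_{k=n}^{4n-1}q(k,k+\ell)=Z_n(\ell)-Z_{4n}(\ell)$. Hence
$$\lambda n\|d_{4n}\|^2\le Z_0(n)^{1/2}\|d_n\|+M\sum_{\ell\le n}\frac{Z_n(\ell)-Z_{4n}(\ell)}\ell. \tag{3.10}$$

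Define $e_n=n\|d_n\|^2$ and $E_n=\sum_{\ell\le n}Z_n(\ell)/\ell$. Proposition 3.3 gives $E_n\le2\lambda^2e_n$ and $Z_0(n)=o(n)$. It also shows that the terms $\ell=2n,4n$ of $E_{4n}$ tend to $0$. Thus (3.10) yields, for a fixed $M_1$,
$$e_{4n}\le\tfrac12e_n+M_1(E_n-E_{4n})+o(1).$$
For $V_n=e_n+M_1E_n$ it follows that
$$V_{4n}\le V_n-\tfrac12e_n+o(1)\le\Big(1-\frac1{2+4\lambda^2M_1}\Big)V_n+o(1).$$
So $V_n\to0$ along the powers of $4$. Since $\|d_n\|$ is nonincreasing, $e_n\to0$ along all integers. $\square$

We next show that the factor $\log^2n$ in (3.7) is necessary. In the example, the iteration transports a train of logarithmic spikes to the end of a half-line, and each arriving spike displaces one coordinate of $x_n$.

**Proposition 3.6** *Let $H$ be infinite-dimensional, $0<\lambda<2$, and $\mu,\eta>0$ with $\nu:=\mu\eta<2(2-\lambda)$. Let $\omega$ be a modulus with $\limsup_{r\downarrow0}\omega(r)\log^2(1/r)>0$. Then there are a compact convex set $C=C_1=C_2$, a bifunction $\Theta$ of type $\theta$, and a continuous convex function $g$ on $C$ such that:*

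(i) *$h(x,y)=(g(y)-g(x))/\mu$ has modulus $\omega$;*

(ii) *for $F=\eta I$ and $z_0=0$, the sequence $\{x_n\}$ of the Mann scheme does not converge weakly.*

*Proof* It suffices to work in the separable space $\big(\bigoplus_{m\ge1}L^2(0,\infty)\big)\oplus\mathbb R$, which embeds isometrically in $H$.

*Step 1: the scales.* Choose $\varepsilon_0>0$ and $r_m\downarrow0$ so that
$$\omega(r_m)\ge\beta_m:=\varepsilon_0/J_m^2,\qquad\text{where }J_m=\tfrac12\log(1/r_m).$$
Define $\sigma>0$ by $8M_0\sigma^2=\mu\varepsilon_0$, and put
$$R_m=e^{3J_m}=r_m^{-3/2},\qquad\delta_m=M_0\sigma^2/J_m^2=\mu\beta_m/8 .$$
After passing to a subsequence, we may assume that
$$J_1\ge1,\qquad J_{m+1}\ge2J_m,\qquad\frac{\beta_{m+1}}{r_{m+1}}\ge\frac{2\beta_m}{r_m},\qquad6\sigma\sqrt{R_m}\le\frac{\mu\beta_m}{4r_m}. \tag{3.11}$$
Then $\sum_m\delta_m<\infty$ and $R_{m+1}>20R_m$.

Let $\psi_m$ be the function of Lemma 2.5 for $J_m,R_m$, and put $\varphi_m(u)=\sigma\psi_m(u-2R_m)$. It is supported in $[R_m,3R_m]$ and equals $\sigma$ when $|u-2R_m|\le R_m^{2/3}$. Also $\|\varphi_m\|^2\le2\sigma^2R_m$ and $\|\varphi_m'\|^2\le2\sigma^2/J_m^2\le\delta_m$.

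*Step 2: translates.* On $L^2(0,\infty)$ let $(Sw)(u)=w(u+1)$ and $D=I-S$, and write $[w]=\|w\|_{L^2(0,1)}$. The operator $D$ is injective, and
$$\langle w,Dv\rangle+\langle Dw,v\rangle-\langle Dw,Dv\rangle=\langle w,v\rangle-\langle Sw,Sv\rangle=\int_0^1wv. \tag{3.12}$$
Let $W_m$ be the convex hull of $\{S^k\varphi_m:k\ge0\}$. It is a polytope containing $0$. Since
$$DS^k\varphi_m(u)=-\int_0^1\varphi_m'(u+k+\tau)\,d\tau,$$
Lemma 2.5 and convexity give the first two of the following bounds for $w,v\in W_m$:
$$\langle w,Dv\rangle\ge-\delta_m,\qquad\|Dw\|^2\le\delta_m,\qquad|\langle w,Dv\rangle|\le[w][v]+2\delta_m. \tag{3.13}$$
The third follows from the first two and (3.12). Note that $[\varphi_m]=0$.

*Step 3: the bifunction $\Theta$.* Let
$$C_0=\Big\{\big(\tfrac12Dw_m\big)_{m\ge1}:\ w_m\in W_m,\ \ \sum_m[w_m]^2\le\sigma^2\Big\}.$$
This set is convex. It is compact, being a closed subset of a product of polytopes with square-summable radii. For now take $C=C_0\times\mathbb R$.

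For $x=\big((\frac12Dw_m),t\big)$ and $y=\big((\frac12Dv_m),t'\big)$ in $C$, put
$$N(x)=\Big(\sum_m[w_m]^2\Big)^{1/2},\qquad A_m(w)=w-\varphi_m-\tfrac12Dw,$$
and define
$$\mu\Theta(x,y)=\sum_m\big\langle A_m(w_m),\tfrac12D(v_m-w_m)\big\rangle+\big(t-N(x)\big)(t'-t).$$
By (3.13), $|\langle A_m(w),\frac12Dv\rangle|\le[w][v]+3\delta_m$. So for fixed $x$ the series converges uniformly in $y$, and $\Theta(x,\cdot)$ is affine and continuous. As $x$ moves along a segment, the series is a polynomial of degree at most $2$ in the parameter, and $N$ is continuous.

By (3.12), $\langle f-\frac12Df,\frac12Df\rangle=\frac14[f]^2$ for every $f$. Therefore
$$-\mu\big(\Theta(x,y)+\Theta(y,x)\big)=\tfrac14\sum_m[w_m-v_m]^2+(t-t')^2-\big(N(x)-N(y)\big)(t-t').$$
This is nonnegative because $|N(x)-N(y)|^2\le\sum_m[w_m-v_m]^2$. Thus $\Theta$ is of type $\theta$.

*Step 4: the function $g$.* Put
$$B_m(w)=\varphi_m-w+(1-\nu/2)Dw,\qquad g_m(\xi)=\max\Big\{0,\max_{w\in W_m}\langle B_m(w),\xi\rangle\Big\}.$$
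Since $|1-\nu/2|<1$, (3.13) gives $0\le g_m\le2\delta_m=\mu\beta_m/4$ on $\frac12DW_m$. Also $\|B_m(w)\|\le4\|\varphi_m\|\le6\sigma\sqrt{R_m}$. By (3.11), $g_m$ is Lipschitz with constant $\mu\beta_m/(4r_m)$.

Define $g(x)=\sum_mg_m(\frac12Dw_m)$. This function is convex, and for $\|x-y\|=r>0$,
$$\frac{|g(x)-g(y)|}\mu\le\frac14\sum_{r_m\le r}\beta_m+\frac r4\sum_{r_m>r}\frac{\beta_m}{r_m}.$$
By (3.11), each sum is at most twice its largest term. Now $\beta_m\le\omega(r_m)$, the function $\omega$ is nondecreasing, and $\omega(r)/r$ is nonincreasing. So the right side is at most $\omega(r)$. This proves (i), and $h$ is admissible of both types.

*Step 5: the orbit.* Put $w_{m,n}=(I-\frac\lambda2D)^n\varphi_m\in W_m$. If $Y_n$ is a binomial random variable with $n$ trials and success probability $\lambda/2$, then
$$w_{m,n}(u)=\mathbb E\,\varphi_m(u+Y_n).$$
The $\varphi_m$ are nonnegative with disjoint supports, so $\sum_mw_{m,n}\le\sigma$. Hence $\xi_n:=(\frac12Dw_{m,n})_m\in C_0$. Let $N_n$ be the corresponding value of $N$.

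We claim that $z_n=\big((w_{m,n}-\varphi_m)_m,\zeta_n\big)$ for some $\zeta_n\in\mathbb R$. This holds for $n=0$. Assume it for $n$, and put $t_n=(\zeta_n+N_n)/2$. Then
$$z_n-(\xi_n,t_n)=\big((A_m(w_{m,n}))_m,\ t_n-N_n\big).$$
So (2.2) holds with equality, and $x_n=(\xi_n,t_n)$. Next,
$$2x_n-z_n-\mu Fx_n=\big((B_m(w_{m,n}))_m,\ N_n-\nu t_n\big).$$
By the definition of $g$ and (2.2), $y_n=(0,N_n-\nu t_n)$. Thus
$$d_n=\big(\xi_n,\ (1+\nu)t_n-N_n\big),$$
and the claim follows for $n+1$. Proposition 3.3(ii) now gives
$$(1+\nu)t_n-N_n\to0. \tag{3.14}$$

Take $n=\lfloor4R_m/\lambda\rfloor$. Then $Y_n$ has mean $2R_m+O(1)$ and variance at most $2R_m$. By Chebyshev's inequality, $|Y_n-2R_m|\le R_m^{2/3}-1$ with probability tending to $1$. Hence $N_n\to\sigma$ along these indices.

Take instead $n=\lfloor12R_m/\lambda\rfloor$. Then $3R_m\le Y_n\le20R_m-1$ with probability tending to $1$. All the $\varphi_j$ vanish on $[3R_m,20R_m]$, so $N_n\to0$ along these indices.

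By (3.14), the last coordinate of $x_n$ has both $0$ and $\sigma/(1+\nu)$ as cluster points. This proves (ii).

Finally, the last coordinates of all $x_n$ and $y_n$ lie in a compact interval. Replacing the factor $\mathbb R$ of $C$ by this interval makes $C$ compact and, by (2.2), leaves the orbit unchanged. $\square$

**Theorem 3.1** *Let $H$ be infinite-dimensional, fix $\mu>0$ and $0<\lambda<2$, and let $\omega$ be a modulus. Consider all data $C_1=C_2$, $\Theta$, $h$, $F$, $z_0$ that satisfy the standing assumptions and in which $h$ has modulus $\omega$. For the Mann scheme the following are equivalent:*

(a) *$\omega(r)\log^2(1/r)\to0$ as $r\downarrow0$;*

(b) *for all such data, $\{x_n\}$ converges strongly to the solution of (1.1);*

(c) *for all such data, $\{x_n\}$ converges weakly.*

*The implication* (a)$\Rightarrow$(b) *holds in every Hilbert space, and also when $\Theta$, instead of $h$, has modulus $\omega$.*

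*Proof* Estimates (3.5) and (3.7) give (a)$\Rightarrow$(b), including the last assertion. Clearly (b)$\Rightarrow$(c). If (a) fails, choose $\eta>0$ with $\mu\eta<2(2-\lambda)$. Proposition 3.6 then shows that (c) fails. $\square$

**Theorem 3.2** *Under the standing assumptions, suppose that $\Theta$ and $h$ are angle-bounded. Then the sequences $\{x_n\}$ and $\{y_n\}$ of the Mann scheme converge strongly to the solution of (1.1). The sets $C_1$ and $C_2$ may differ.*

*Proof* By (3.4),
$$\tfrac c2\|x_n-x^*\|^2\le2\lambda\|d_n\|\,\|z_n-x^*\|+M\rho(\|d_n\|).$$
Here $\|z_n-x^*\|=o(\sqrt n)$ by Proposition 3.3(iii), and $\|d_n\|=o(1/\sqrt n)$ by Proposition 3.5. So $x_n\to x^*$, and $y_n=x_n-d_n\to x^*$. $\square$

**Corollary 3.1** *Let $K_1,\dots,K_p\subset H$ be closed and convex with nonempty intersection. Let $F:H\to H$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone, and let $0<\mu<2\eta/\kappa^2$. From any $z_0^1,\dots,z_0^p\in H$, define*
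$$x_n=\frac1p\sum_{i=1}^pz_n^i,\qquad z_{n+1}^i=z_n^i-x_n+P_{K_i}(2x_n-z_n^i-\mu Fx_n),$$
*where $P_{K_i}$ is the metric projection. Then $x_n$ converges strongly to the unique $x^*\in\bigcap_iK_i$ such that $\langle Fx^*,y-x^*\rangle\ge0$ for all $y\in\bigcap_iK_i$.*

*Proof* Apply Theorem 3.2 in $H^p$ with $\lambda=1$ and $\Theta=h=0$. Take $C_1$ to be the diagonal, $C_2=\prod_iK_i$, and let $F$ act coordinatewise. $\square$

This iteration is the generalized forward–backward method of Raguet, Fadili and Peyré [18]. The corollary removes its qualification condition for these problems.

**Theorem 3.3** *Under the standing assumptions alone, the following hold.*

(i) *For the Mann scheme, $\frac1n\sum_{k<n}\|x_k-x^*\|^2\to0$. In particular, $\frac1n\sum_{k<n}x_k\to x^*$.*

(ii) *For the anchored scheme, $\{x_n\}$ and $\{y_n\}$ converge strongly to $x^*$, and for $n\ge1$,*
$$\|x_n-x^*\|^2\le M\big(n^{-1}+\rho(Mn^{-1/2})\big).$$

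*Proof* Part (i) is contained in Proposition 3.3(iii). For (ii), Lemma 2.4 with $g_n=\lambda d_n$ gives
$$\|Uz_n-x^*\|^2-\|z_n-x^*\|^2\ge(n+1)\lambda^2\|d_n\|^2-2\lambda\|d_n\|\|z_0-x^*\|.$$
Combining this with (3.4) and Young's inequality, we obtain
$$\frac c2\|x_n-x^*\|^2+\frac{(n+1)\lambda^2}2\|d_n\|^2\le M\rho(\|d_n\|)+\frac{2\|z_0-x^*\|^2}{n+1}.$$
Since $\rho$ is bounded, $\|d_n\|\le Mn^{-1/2}$. Substituting this on the right proves the estimate, and Proposition 3.2 gives convergence. $\square$

**Remark 3.2** The bifunctions in Proposition 3.6 satisfy all the hypotheses placed on $\Theta$ and $h$ in [1]; condition (H) is vacuous because $C$ is bounded. There $h$ is angle-bounded, so Theorem 3.2 fails if only one bifunction is assumed to be so. For $\mu=\lambda=\eta=1$, the divergent iteration is exactly the Dykstra-like algorithm of [4].

**Remark 3.3** Vanishing anchor terms are usually added, as in [1], to turn weak convergence into strong convergence and to select a solution. On the data of Proposition 3.6, the set is compact and the solution is unique, so neither purpose applies. Even so, the Mann scheme diverges there, while the anchored scheme converges by Theorem 3.3.
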